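# Memory Requirements of Optimal Channel Selection in Opportunistic Access with Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel selection over $N$ independent, identical, positively correlated Gilbert-Elliot channels is studied when the detector has false alarm probability $\epsilon$. An $N$-state round-robin automaton is known to be optimal when $\epsilon$ is below a threshold $\epsilon^*$. We ask how far larger automata can extend this result. We fix $N$ and the stationary distribution and take the switching rate $\eta$ small, so that $\epsilon^*$ is of order $\eta^2$.

For $\epsilon\le c\eta$, a throughput-optimal automaton needs at least a constant times $(\epsilon/\epsilon^*)^{N-1}$ states. Above $\epsilon^*$ this is tight, outside an explicit set of near-ties. For $C\eta\le\epsilon\le1/(20N)$, no finite automaton is throughput-optimal, except possibly at countably many $\epsilon$. Between these ranges, if channels are rarely good, there is a window in which $2N$ states suffice. Finally, for $\epsilon\le1/2$, the least loss achievable with $m$ states per channel is determined up to constant factors. For fixed $m$ it is of order $\eta+\epsilon\eta^{1-1/m}$.

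## I. Introduction

A transmitter and a receiver share $N$ independent channels, each alternating between a bad state $0$ and a good state $1$ with transition probabilities $\{p_{ij}\}$. They tune to one channel per slot. A packet is delivered and acknowledged if that channel is good and the transmitter's detector raises no false alarm. To stay on the same channel, both ends choose channels from the acknowledgements alone. Maximizing throughput is a restless multi-armed bandit problem with an infinite information state space.

Zhao and Krishnamachari [1] (see also [2]) showed that a reliable detector makes this information state unnecessary. If $p_{11}\ge p_{01}$ and the false alarm probability satisfies
$$
\epsilon<\epsilon^*\triangleq\frac{p_{10}p_{01}}{p_{11}p_{00}},
$$
the myopic policy is a round robin that moves on after each missing acknowledgement. They proved it optimal for $N=2$, and Wang *et al.* [3] treated all $N$. The condition is severe on slow channels: for $p_{01}=p_{10}=0.01$ it requires $\epsilon$ below about $10^{-4}$. The authors of [1] pointed to a tradeoff between the quality of the detector and the complexity of the policy, and left it open.

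This note quantifies that tradeoff for slow channels, measuring complexity by the number of automaton states. Let $\eta=p_{01}+p_{10}$ be small, with $N$ and the stationary distribution fixed. Within $\epsilon\le1/(20N)$, we show that a bounded number of states can be optimal only if $\epsilon=O(\epsilon^*)$ or $\epsilon=\Theta(\eta)$. Thus no structure of bounded size extends the range $(0,\epsilon^*)$ by more than a constant factor. For almost every $\epsilon$ between a large multiple of $\eta$ and $1/(20N)$, infinite memory is necessary, even with two channels. We then determine the order of the throughput lost by using less memory.

## II. Problem Formulation

### A. System Model

Let $N\ge2$, $0<p_{01}<p_{11}<1$ and $0<\epsilon<1$. Write
$$
\eta=p_{01}+p_{10},\qquad \lambda=1-\eta,\qquad \omega_o=p_{01}/\eta,\qquad\gamma=1-\epsilon .
$$
The state vector $\mathbf S(t)\in\{0,1\}^N$ starts in its stationary distribution. A good channel, when sensed, returns an ACK and a unit reward with probability $\gamma$, independently across slots. Every other outcome is a NAK.

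A slot is *lost* if the chosen channel is bad while another is good. The expected reward in a slot is $\gamma\,[1-(1-\omega_o)^N-\Pr\{\text{slot is lost}\}]$. Maximizing throughput therefore means minimizing the *loss*, the long-run expected fraction of lost slots.

An *automaton* has a finite set of states, each labelled with the channel to be sensed, and an initial distribution. It changes state according to one stochastic matrix after an ACK and another after a NAK. It may depend on all model parameters, and its randomness is shared by the two ends. The round robin of [1] has $N$ states.

### B. Value Function and Belief Update

The *belief* $\omega_i$ is the conditional probability that channel $i$ is good at the start of a slot. Its *posterior* is the same probability after that slot's observation. The posterior of the sensed channel is $1$ after an ACK and $\varphi(\omega_i)$ after a NAK, and the others are unchanged. Applying $\Gamma$ to the posteriors gives the next beliefs, where
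$$
\varphi(\omega)=\frac{\epsilon\omega}{1-\gamma\omega},\qquad \Gamma(\omega)=p_{01}+\lambda\omega .
$$
For a function $f$ of $\Omega=(\omega_1,\dots,\omega_N)$, define
$$
\mathcal E_af(\Omega)=\gamma\omega_a f(\Omega|_{\omega_a\to1})+(1-\gamma\omega_a)f(\Omega|_{\omega_a\to\varphi(\omega_a)}),\qquad I_af=f-\mathcal E_af .
$$
Let $J_n(\Omega)$ be the least expected number of lost slots among $n$ slots. Put $F_n(\Omega)=J_n(\Gamma(\Omega))$, with $\Gamma$ applied to each coordinate, and $Z(\Omega)=\prod_i(1-\omega_i)$. Then $J_0=0$ and
$$
J_{n+1}=\min_aQ_{n+1,a},\qquad Q_{n+1,a}=1-\omega_a-Z+\mathcal E_aF_n. \tag{1}
$$
Each $J_n$ is a minimum, over finitely many decision trees, of functions affine in each coordinate. Hence $J_n$ and $F_n$ are concave and piecewise linear in each coordinate. They are also symmetric and nondecreasing in $n$.

Restarting an optimal $n$-slot tree every $n$ slots is an automaton with loss $J_n(\omega_o,\dots,\omega_o)/n$. By subadditivity these losses converge to the optimal loss $\ell^*$ over all policies. An automaton is *optimal* if its loss equals $\ell^*$. This is weaker than the optimality for every horizon established in [1], [3], so our lower bounds also apply to that notion.

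## III. Memory and Loss of Finite-State Policies

Let $\mu^*$ be the least number of states of an optimal automaton, with $\mu^*=\infty$ if there is none. When $\varphi(p_{11})<\omega_o$, define
$$
M=\frac{\ln(1-\varphi(p_{11})/\omega_o)}{\ln\lambda}.
$$
This is the time needed for the belief of a channel known to be bad to rise to $\varphi(p_{11})$. The condition $\epsilon<\epsilon^*$ is exactly $M<1$.

**Theorem 1:** *Memory of Optimal Policies.*
Fix $N\ge2$ and $\omega_o\in(0,1)$. There are constants $c,C,\eta_0>0$, depending only on $N$ and $\omega_o$, such that the following hold for $\eta<\eta_0$.

- *Case 1: $\epsilon\le c\eta$.* Then $\mu^*\ge c\,(\epsilon/\epsilon^*)^{N-1}$. If the fractional part of $M$ exceeds $\epsilon/p_{10}$, then also $\mu^*\le C\,(1+\epsilon/\epsilon^*)^{N-1}$.
- *Case 2: $C\eta\le\epsilon\le 1/(20N)$.* Then $\mu^*\ge c\sqrt{\epsilon/\eta}$. Moreover, $\mu^*=\infty$ whenever $\epsilon$ is transcendental over $\mathbb Q(p_{01},p_{10})$, hence for all but countably many $\epsilon$.
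- *Case 3: $2p_{01}\le\epsilon\le3p_{01}$, and $\omega_o$ is below a positive constant depending only on $N$.* Then $\mu^*\le2N$.

*Proof:* See Appendices A and B.

In Case 1, an optimal policy must decide whether to forgive a NAK that follows an ACK. The answer depends on whether another channel has waited more than $M$ slots, so the policy must keep $N-1$ clocks. In Case 2, a NAK no longer erases a channel's past, and arbitrarily old waiting times can decide the current action. In Case 3, the first NAK after an ACK is always forgiven and the second never is. Cases 1 and 3 together show that improving the detector can make every optimal policy far more complex.

We next consider policies with limited memory. The *counter policy* with parameters $m\ge1$ and $q\in(0,1]$ has states $(i,j)$, where $i$ is the channel sensed and $j\in\{1,\dots,m\}$ is a level.

- An ACK leads to $(i,m)$.
- A NAK at level $j\ge2$ lowers the level by one with probability $q$, and otherwise changes nothing.
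- A NAK at level $1$ leads to level $1$ of the next channel in a circular order.

For $m=1$ this is the round robin. Let $\ell_m$ be the infimum of the loss over *all* automata with at most $m$ states labelled by each channel.

**Theorem 2:** *Tradeoff between Memory and Detector Reliability.*
Fix $N\ge2$ and $\omega_o\in(0,1)$. There are constants $c,C,\eta_0>0$, depending only on $N$ and $\omega_o$, such that for all $\eta<\eta_0$, $\epsilon\le1/2$ and $m\ge1$,
$$
c\le\frac{\ell_m}{k\,(\eta+\epsilon\,\eta^{1-1/k})}\le C,\qquad\text{where } k=\min\{m,m_0\},\quad m_0=\Big\lceil\frac{\ln\eta}{\ln\epsilon}\Big\rceil .
$$
A counter policy achieves the upper bound. In particular, $\ell^*=\Theta(m_0\eta)$.

*Proof:* See Appendix C.

For fixed $m$, it follows that $\ell_m=O(\ell^*)$ if and only if $\epsilon^m=O(\eta)$. Suppose, for example, that a sensing time $\tau$ gives $\epsilon=e^{-D\tau}$. The condition of [1] then asks for $D\tau\approx2\ln(1/\eta)$. A loss of optimal order is achievable exactly when $mD\tau\ge\ln(1/\eta)-O(1)$. In this sense, $m$ states per channel divide the necessary sensing time by $m$, and no automaton does better.

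## IV. Conclusion and Discussions

For slow, positively correlated channels, the threshold of [1] marks, up to a constant factor, the point at which the memory of optimal policies starts to grow. The growth is polynomial at first, and the memory is generically infinite for $C\eta\le\epsilon\le1/(20N)$. A logarithmic number of states per channel always gives a loss of optimal order when $\epsilon\le1/2$.

Negatively correlated channels are not treated here, and the constants are not optimized. Theorem 1 also leaves open the range $\epsilon>1/(20N)$, the range $\epsilon=\Theta(\eta)$ outside Case 3, and finiteness at the algebraic values in Case 2.

Earlier work on this model concerns mainly whether the myopic policy is optimal. Perfect sensing is treated in [4], [5], and sufficient conditions with false alarms are given in [1]–[3], [6], [7]. We know of no earlier lower bound on the memory of optimal policies for this model. General partially observable problems need not have optimal finite controllers; see [8], and [9] for recent work on finite-memory control. Our counting follows the Myhill–Nerode method, and Case 2 is in the spirit of Rabin's nonregular cut-point languages [10].

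Finite-memory bandits with static arms were analyzed by Cover and Hellman [11]. Geiger *et al.* [12] study a two-armed problem with random resets, and the counter policy is a variant of their column-of-confidence policy. Theorem 2 gives a matching lower bound for restless arms with one-sided noise. Its proof uses a discrete-time form of the extremal property of Erlang distributions, due to Aldous and Shepp [13] and O'Cinneide [14]. Lemma 2 below is a noisy counterpart of the one-slot coupling bound of [5].

## Appendix A: Properties of the Optimal Actions

The goal is Lemma 4, which shows that it is strictly suboptimal to sense a channel whose belief is small and not the largest.

**Lemma 1:** Let $\epsilon\le1/2$ and $\rho=\epsilon q/(\gamma+\epsilon q)$. From any initial channel states, the expected number of slots lost by the counter policy among the first $n$ is at most
$$
(1+N\eta n)\Big(\frac{m-1}q+2N\Big)+2Nn\,\epsilon\rho^{m-1}.
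$$

*Proof:* Divide time into maximal runs on which $\mathbf S(t)$ is constant. Their expected number is at most $1+N\eta n$. Condition on the channel process and take a run with a good channel.

Before its first ACK, the policy spends on average at most $(m-1)/q$ slots above level $1$. It then tries each channel once every $N$ slots, and needs on average at most $N/\gamma\le2N$ further slots.

After an ACK, no slot of the run is lost before the next ACK unless the policy leaves the good channel. This has probability at most $\epsilon\rho^{m-1}$ and costs on average at most $2N$ slots. ∎

Let $\Lambda(\omega)=\omega/(1-\omega)$ denote the odds. The following facts are checked directly.

**P1.** A NAK multiplies the odds by $\epsilon$. The map $\Gamma$ moves beliefs toward $\omega_o$, and $\Lambda(\Gamma\omega)\le(\Lambda(\omega)+p_{01})/p_{00}$. If $\omega>\omega'$, then $1<\Lambda(\Gamma\omega)/\Lambda(\Gamma\omega')<\Lambda(\omega)/\Lambda(\omega')$. In particular, $\varphi\circ\Gamma\le\Gamma\circ\varphi$.

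**Lemma 2:** On $[0,1]^N$, $\;0\le I_aF_n\le(1-\omega_a)\big(1-p_{01}/\Gamma(\omega_a)\big)$.

*Proof:* The lower bound is concavity. The upper bound holds for $n=0$. If it holds for $n$, then (1) gives $J_{n+1}\ge F_n-Z$. Since $\mathcal E_aZ=Z$,
$$
J_{n+1}\le1-\omega_a+\mathcal E_a(F_n-Z)\le1-\omega_a+\mathcal E_aJ_{n+1},
$$
so $I_aJ_{n+1}\le1-\omega_a$.

Let $y=\omega_a\in(0,1)$ and $y'=\Gamma(y)$; the endpoints are trivial. For a concave $f$ and a two-valued variable $\xi$ with mean $y'$, the gap $f(y')-\mathbb Ef(\xi)$ equals $\mathbb E(\xi-y')^+$ times the drop in chord slope at $y'$. This drop can only grow when the two values move apart.

Both $I_aF_{n+1}(\Omega)$ and $I_aJ_{n+1}(\Gamma\Omega)$ are such gaps, for the same $f$. The first has values $\Gamma\varphi(y),\,p_{11}$ and factor $\gamma\lambda y(1-y)$. The second has the wider values $\varphi(y'),\,1$ and factor $\gamma y'(1-y')$. Hence
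$$
I_aF_{n+1}(\Omega)\le\frac{\lambda y(1-y)}{y'(1-y')}\,(1-y')=(1-y)\Big(1-\frac{p_{01}}{y'}\Big).\qquad∎
$$

**Lemma 3:** Let $\Omega=(x,y,z)$ with $0<y<x<1$, where $z$ lists the other beliefs. Put $U(u)=F_n(u,y,z)$ and $d(u)=U(u)+(1-u)U'(u)-U(1)$. Let $\bar d$ be the mean of $d(u)$ when $\Lambda(u)$ is uniform on $[\epsilon\Lambda(y),\epsilon\Lambda(x)]$. Then
$$
Q_{n+1,2}(\Omega)-Q_{n+1,1}(\Omega)\ge\frac{x-y}{1-y}\,\big[\,1-y-I_2F_n(1,y,z)-\epsilon\bar d\,\big].
$$

*Proof:* Suppress $n$ and $z$, and subtract a constant from $F$ so that $U(1)=0$. The left side is
$$
x-y+\gamma yF(x,1)+(1-\gamma y)F(x,\varphi(y))-(1-\gamma x)U(\varphi(x)).
$$
Let $\alpha=(x-y)/(1-y)$. Concavity and symmetry give
$$
F(x,1)\ge\alpha F(1,1),\qquad F(x,\varphi(y))\ge\alpha F(1,\varphi(y))+(1-\alpha)U(\varphi(y)).
$$
Put $G(u)=U(u)/(1-u)$ and use $(1-\gamma u)(1-\varphi(u))=1-u$. The left side is then at least
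$$
\alpha\,[1-y-I_2F(1,y)]-(1-x)\,[G(\varphi(x))-G(\varphi(y))].
$$
The derivative of $G$ with respect to $\Lambda(u)$ is $d(u)$, and $(1-x)(\Lambda(x)-\Lambda(y))=\alpha$. So the subtracted term equals $\alpha\epsilon\bar d$. ∎

For the rest of Appendices A and B, assume $\epsilon\le1/(20N)$ and set
$$
R=\Big\lceil\frac{3\ln\eta}{\ln\epsilon}\Big\rceil,\qquad \kappa=\Big(\frac{1-\omega_o}2\Big)^N,\qquad A=\frac{8N^2R}{\kappa},
$$
$$
K=\frac{25N^2R^2}{\kappa(1-\omega_o)},\qquad y_1=\frac1{20K},\qquad y_0=\frac{\omega_o}{100NK^2}.
$$
Then $\epsilon^R\le\eta^3$ and $R\le1+\ln(1/\eta)$. Thus $\eta$ times any fixed power of $R$ tends to zero with $\eta$, uniformly in $\epsilon$. We take $\eta$ small and use this without further comment. The next three properties concern trajectories with beliefs in $[p_{01},p_{11}]$.

**P2.** If a channel returns at least $R$ NAKs and no ACK in an interval of at most $NR^2$ slots, its final posterior and next belief are at most $y_0/12$.

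Indeed, by P1 their odds are at most $p_{00}^{-NR^2}(\epsilon^R/p_{10}+NR^2p_{01})=O(\eta R^2)$.

**P3.** Suppose $NR$ consecutive slots end in NAK and some channel $i$ is not sensed in them. Then, in one of these slots, the sensed channel has belief at most $y_0$ and at least $\lambda^{NR}p_{01}p_{10}/2$ below the largest belief.

Indeed, some channel $j$ is sensed at least $R+1$ times. Initially $\Lambda(\omega_j)/\Lambda(\omega_i)\le1/\epsilon^*$. By P1, this ratio is at most $\max\{\epsilon,\epsilon^R/\epsilon^*\}\le1/2$ just after the $R$th NAK on $j$. At that moment $j$ is at least $p_{01}p_{10}/2$ below $i$. The difference shrinks by the factor $\lambda$ per slot until $j$ is sensed again, and P2 bounds its belief then.

**P4.** Consider a string of NAKs under myopic actions, that is, actions that maximize the belief. If the largest odds are at most $\epsilon^{-L}$ times those of channel $i$, then $i$ is sensed within $N(L+1)$ slots. Once sensed, it is sensed again within $N$ slots.

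Indeed, by P1 each other channel falls strictly below $i$ after at most $\lfloor L\rfloor+1$ NAKs. In the slot after $i$ is sensed, all odds ratios relative to $i$ are strictly below $1/\epsilon$, so one NAK each is enough.

**Lemma 4:** For all $n\ge0$ and $\Omega\in[p_{01},p_{11}]^N$:

1. $F_n$ is $K$-Lipschitz in each coordinate on $[0,1]^N$, and $\max F_n-\min F_n\le A$.
2. If $\omega_a\le y_0$ or $\sum_i\omega_i\le y_1$, then $Q_{n+1,a}(\Omega)-J_{n+1}(\Omega)\ge\frac12(\max_i\omega_i-\omega_a)$.
3. If $2\epsilon K\le p_{10}$ and the second largest belief is at most $\omega_o$, then every myopic action is optimal.

*Proof:* Part 3 follows from part 1. The latter gives $\bar d\le2K$, so by Lemma 2 the bracket in Lemma 3 is at least $(1-y)p_{01}/\Gamma(y)-2\epsilon K\ge p_{10}-2\epsilon K$ for $y\le\omega_o$.

Fix an optimal action for every horizon and belief vector. This defines an optimal tree for each $(n,\Omega)$. Let $D_n(\Omega)$ be the slope of that tree's expected loss in the initial probability of channel 1, with the tree and the other coordinates held fixed. It is a supergradient of $J_n$ in that coordinate.

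We prove parts 1 and 2, together with $|D_n|\le K$ on $[p_{01},p_{11}]^N$, by induction on $n$. The case $n=0$ is immediate. By part 2 for smaller $n$ and P3, an optimal tree of depth at most $n$ senses every channel in any $NR$ consecutive NAK slots.

*Step 1: the range of $F_n$.* Regard the argument of $F_n$ as the law of $\mathbf S(0)$. Run the counter policy with $m=R$ and $q=1$ for $\lceil1/\eta\rceil$ slots, and then sense each channel $R$ times. Let $n_1$ be the total duration. By Lemma 1, the expected loss is at most
$$
(1+2N)(R+2N)+2N+NR\le\kappa A-1.
$$
This settles $n\le n_1$.

For $n>n_1$, guess that $S_i(n_1)=1$ exactly when channel $i$ returned an ACK in its final $R$ trials. The guess is wrong with probability at most $\epsilon^R+NR\eta$. The posterior $\hat\omega_i$ in slot $n_1$ therefore satisfies
$$
\mathbb E|\hat\omega_i-S_i(n_1)|=2\,\mathbb E[\hat\omega_i(1-\hat\omega_i)]\le2(\epsilon^R+NR\eta)\le1/(NK).
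$$
Continuing optimally, and using the Lipschitz bound for $F_{n-n_1}$, gives the upper bound in
$$
0\le F_n(\Omega)-\mathbb E\,F_{n-n_1}(\mathbf S(n_1))\le\kappa A .
$$
The lower bound holds because losses are nonnegative and revealing $\mathbf S(n_1)$ can only help. For every $\Omega$, we have $\Pr\{\mathbf S(n_1)=\mathbf 0\}\ge\kappa$. So the expectation varies with $\Omega$ by at most $(1-\kappa)A$, and $F_n$ varies by at most $A$.

*Step 2: the slopes.* Let $\Pi=\prod_{j\ge2}(1-\omega_j)$. If the optimal action is not channel 1, then
$$
D_n(\Omega)=\Pi+\lambda\,\mathbb E D_{n-1}(\text{next belief vector}). \tag{2}
$$
If it is channel 1, let $f$ be $F_{n-1}$ as a function of its first coordinate. The subtree after a NAK gives an affine function $h\ge f$ that touches $f$ at $\varphi(\omega_1)$. Its slope is $s=\lambda D_{n-1}(\text{belief vector after the NAK})$, and
$$
D_n(\Omega)=\Pi-1+\gamma[f(1)-h(0)]+\epsilon s=\Pi-1+\gamma[f(1)-h(1)]+s .
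$$
Since $h(0)\ge f(0)$ and $\min\{h(0),h(1)\}\le\max f$,
$$
-1-A+\min\{s,0\}\le D_n(\Omega)\le A+\epsilon K. \tag{3}
$$

For the upper bound, iterate (2) until channel 1 is sensed. The terms $\Pi$ add up to the expected $\lambda$-discounted number of earlier slots in which channels $2,\dots,N$ are all bad. Each maximal interval of such slots contributes at most $NR$ of them. An interval starts in any given later slot with probability at most $p_{10}$. Thus
$$
D_n\le NR(1+p_{10}/\eta)+A+\epsilon K\le K.
$$

For the lower bound, suppose first that $\omega_1\le\omega_o$. The supergradient inequality at $p_{11}$ gives $D_n\ge-A/(p_{11}-\omega_o)\ge-2A/(1-\omega_o)$. By P1, at most $R$ NAKs on channel 1 bring any belief into this range. Iterating (2) and (3) gives
$$
D_n\ge-R(1+A)-2A/(1-\omega_o)\ge-K.
$$
By symmetry, part 1 follows.

*Step 3: part 2.* Write $\Omega=(x,y,z)$, where $x$ is the largest belief and $y=\omega_a<x$. Part 1 gives $I_2F_n\le2Ky$ at any point with second coordinate $y$.

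If $\sum_i\omega_i>y_1$ and $y\le y_0$, then $x>y_1/N\ge5Ky$. By (1),
$$
Q_{n+1,2}-Q_{n+1,1}\ge x-y-2Ky\ge(x-y)/2 .
$$

Now let $\sum_i\omega_i\le y_1$. We bound $d(u)$ at a point $u\in[\varphi(y),\varphi(x)]$ where $U$ is differentiable. The quantity $d(u)+U(1)$ is the expected loss of the optimal tree for the posterior $(u,y,z)$ when channel 1 is in fact good in slot 0. Follow this tree until the first ACK, slot $NR^2$, or the horizon, whichever comes first. Call this time $\tau$.

A NAK on the largest belief at least halves it, and $(1-\frac1{2N})y_1+Np_{01}\le y_1$. So, by the induction hypothesis, the tree's beliefs sum to at most $y_1$ and its actions are myopic up to time $\tau$. Define $L$ by $\Lambda(x)/\Lambda(u)=\epsilon^{-L}$. Channel 1 turns bad by slot $NR^2$ with probability at most $NR^2\eta$, so P4 gives
$$
\mathbb E\tau\le N(L+1)+N\epsilon/\gamma+(NR^2)^2\eta\le N(L+2).
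$$
The expected loss after $\tau$ is bounded as follows.

- At the horizon, it is zero.
- After an ACK on channel 1, it is $F_{n-\tau}(1,w)\le F_n(1,w)\le U(1)+2Ky_1$, where $w$ lists the other posteriors.
- Otherwise, the true conditional law differs from the tree's posterior only in the first coordinate. The remaining loss is then at most $\max F_n+K\le U(1)+2K$.

The last outcome requires another channel to be good in slot 0, or a state change by slot $NR^2$, or false alarms in the first $R$ trials of channel 1. Its probability is at most $y_1+N^2R^2\eta+\epsilon^R\le2y_1$. Therefore
$$
d(u)\le N(L+2)+6Ky_1\le N(L+2)+1.
$$
Since $\int_0^1\ln(1/v)\,dv=1$, the mean of $L$ in Lemma 3 is at most $1+1/\ln(1/\epsilon)\le2$. So $\epsilon\bar d\le\epsilon(4N+1)\le1/4$. The bracket in Lemma 3 is at least $1-\frac1{20}-\frac1{10}-\frac14>\frac12$, which proves part 2. ∎

## Appendix B: Proof of Theorem 1

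Let $g(u)=\omega_o(1-\lambda^u)$, and call $u$ the *age* of the belief $g(u)$. The map $\Gamma$ adds one to the age. The function $g$ is concave, with $g(0)=0$ and $g(1)=p_{01}$. A NAK acts on ages by $\psi=g^{-1}\circ\varphi\circ g$. We have $\psi(0)=0$ and, for $\omega=g(u)\le y_0$,
$$
\psi'(u)=\frac{\epsilon}{(1-\gamma\omega)^2}\cdot\frac{\omega_o-\omega}{\omega_o-\varphi(\omega)}\in[0.9\epsilon,\,1.2\epsilon]. \tag{4}
$$

### Actions forced on an optimal automaton

Take an optimal automaton. In its graph of positive-probability transitions, choose a closed, strongly connected set $\mathcal X$ that is reached with positive probability. In every slot, ACK and NAK have conditional probabilities at least $\gamma p_{01}$ and $p_{10}$. Hence every finite path in $\mathcal X$ is traversed with positive expected frequency.

The expected number of lost slots up to time $T$ exceeds the optimum by
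$$
\sum_{t=1}^T\mathbb E\big[Q_{T-t+1,a(t)}(\Omega(t))-J_{T-t+1}(\Omega(t))\big],
$$
where $a(t)$ is the channel sensed. The terms are nonnegative and their sum is $o(T)$. So no path in $\mathcal X$ can incur a gap bounded away from zero on every traversal. By P3 and Lemma 4, every path of $NR$ NAKs in $\mathcal X$ senses all channels.

We may therefore fix a path in $\mathcal X$ containing an ACK on every channel. Any extension of this path determines the belief vector at its end, whatever happened before. Call the final automaton state and belief vector a *recurrent pair*. Any word of ACKs and NAKs can be fed to a recurrent pair, and leads to another. Two facts follow.

- By Lemma 4, the action is myopic at every recurrent pair whose second largest belief is at most $y_0$.
- If the same word forces two recurrent pairs to different actions, their automaton states differ. Otherwise the same path could be followed from both.

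Feed a long string of NAKs to a recurrent pair. By P2, all beliefs eventually stay below $y_0$. By P4, the channels are then sensed periodically with period $N$. Posterior ages follow $v\mapsto\psi(v+N)$, and by (4) they eventually lie in $(0,1)$. After relabelling, we obtain a recurrent pair at which channels $1,\dots,N$ have just returned NAKs in this order, with posterior ages in $(0,1)$. Call it the *base pair*.

### Case 1

For $\epsilon\le\eta$ we have $R\le3$, so $K$ and $1/y_0$ are bounded by constants. Choose $c$ so that $\theta\triangleq\epsilon/p_{10}\le y_0/2$ and $2\epsilon K\le p_{10}$.

The age of $\varphi(p_{11})\in[\theta/2,\theta]$ is $M$. Since $g'\in[p_{01}/2,2p_{01}]$ while $g\le\omega_o/2$, we get $M=\Theta(\epsilon/\epsilon^*)$. Also $g(2M)\le y_0$. Finally, $\varphi(\omega_o)\le\theta p_{01}\le g(\theta)$. So a NAK at a belief of at most $\omega_o$ gives an age in $(0,\theta]$, and puts that channel below all the others.

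*Lower bound.* We may assume $M\ge20N$. For even integers $b_2,\dots,b_N\in[2,M/(4N)]$, feed the base pair the word
$$
\mathrm{NAK}\;\;\mathrm{ACK}^{b_2}\,\mathrm{NAK}^2\;\cdots\;\mathrm{ACK}^{b_{N-1}}\,\mathrm{NAK}^2\;\;\mathrm{ACK}^{b_N}.
$$
All waiting channels have ages at most $M/2$, so the actions are myopic. The first NAK after an ACK leaves the sensed channel on top, and the second sends it to the bottom. The word thus visits channels $1,\dots,N$ in order.

In the last slot, the age of channel $j<N$ has integer part $b_N+\sum_{j<l<N}(b_l+2)$. These integers are even and determine the vector $b$. For two different vectors, some channel $j$ therefore has ages differing by more than one.

If $j\ge2$, feed $\mathrm{NAK}^j$ to both pairs. This moves the policy to channel $j-1$ and leaves $j$ as the oldest waiting channel. If $j=1$, it is already the oldest.

Now feed $\mathrm{ACK}^{b'}\,\mathrm{NAK}$, with $b'\ge1$ chosen so that $M$ lies strictly between the two ages of channel $j$ in the last slot. Waiting ages stay below $2M$, so the actions remain myopic. One pair must switch to channel $j$ and the other must stay. Hence $\mu^*\ge\lfloor M/(8N)\rfloor^{N-1}$.

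*Upper bound.* Under the myopic policy, waiting channels have beliefs at most $\omega_o$. The policy is therefore optimal by part 3 of Lemma 4. To implement it, store the order of the beliefs, whether the last observation was an ACK, and one counter for each waiting channel.

A channel that was never sensed, or was left after an ACK followed by a single NAK, has belief above $g(M)$. Give it the counter value $\lceil M\rceil$. Any other waiting channel has age in $(i,i+\theta]$, where $i$ is the time since it was sensed. Give it the value $\min\{i,\lceil M\rceil\}$.

If the fractional part of $M$ exceeds $\theta$, a waiting channel is above $g(M)$ exactly when its counter is full. The order is then updated as follows:

- An ACK keeps the sensed channel on top.
- A NAK following an ACK places it just below the channels with full counters.
- Any other NAK places it last.

Thus $\mu^*\le2\,N!\,\lceil M\rceil^{N-1}$.

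### Case 2

*Choice of scales.* Let $\beta_i=(\varphi\circ\Gamma)^i(1)$ be the posterior after an ACK and $i$ consecutive NAKs. This sequence decreases. Let $r$ be the least index with $\beta_r\le y_0/12$, so $r\le R$ by P2. Let $H$ be the age of $\beta_r$.

Minimality gives $\beta_r\ge\epsilon y_0/12$. We claim that
$$
H\ge\frac{\epsilon y_0}{12p_{01}}\ge\max\big\{2(R+N)+24,\ \sqrt{\epsilon/\eta}\,\big\}. \tag{5}
$$
The middle term is a constant times $\epsilon/(\eta R^4)$. If $\epsilon\le\sqrt\eta$, then $R\le6$, and the second inequality holds for large $C$. Otherwise $\epsilon/\eta>\eta^{-1/2}$, and it holds for small $\eta$. The first inequality then follows from $g(u)\le p_{01}u$ for $u\ge1$.

Put $Y=\max\{2H,2/\epsilon\}$. Then
$$
g(6Y)\le y_0,\qquad 6\epsilon Y\le H/2,\qquad \beta_{r-1}>g(5Y). \tag{6}
$$
The first two follow from (5), the concavity of $g$, and $\epsilon\le1/40$. If the third failed, (4) would give $H\le\psi(5Y+1)\le7.2\epsilon Y<H$.

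*Cycles.* Call a recurrent pair *aligned* if:

- channel 1 has the strictly largest belief;
- channels $2,\dots,N$ returned NAKs in the last $N-1$ slots, in this order;
- their posterior ages $v_2,\dots,v_N$ at those NAKs lie in $[0,6\epsilon Y]$ and satisfy $v_{j+1}<v_j+1$.

Its *value* is $v=v_2$. The base pair is aligned. Number the slots so that channel 2 was sensed in slot 0. For an integer $k\in[Y,4Y]$, feed an aligned pair the word
$$
w_k=\mathrm{ACK}^{k-r-N+1}\,\mathrm{NAK}^{r+N-1}.
$$
Waiting ages stay below $5Y$, so the actions are myopic. By (6), channel 1 is kept until its $r$th NAK. This occurs in slot $k-1$ and gives it age $H$.

Since $k>H+N$, channels $2,\dots,N$ are then sensed in turn, channel $j$ at age $v_j+k$. Each drops to age $\psi(v_j+k)\le6\epsilon Y<H$. As $\psi$ is an increasing contraction, the resulting pair is aligned. Its value is
$$
f_k(v)=\psi(v+k).
$$

*The values are dense.* Let $\mathcal I=(2\epsilon Y,3\epsilon Y)$, an interval of length at least two. For $\xi\in\mathcal I$, (4) gives $\psi^{-1}(\xi)\in[5Y/3,10Y/3]$. So there is an integer $k\in[Y,4Y]$ with $\psi^{-1}(\xi)-k\in\mathcal I$.

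Repeating this, every $\xi_0\in\mathcal I$ has a backward orbit $\xi_1,\xi_2,\ldots\in\mathcal I$ with $f_{k_i}(\xi_i)=\xi_{i-1}$. Feeding $w_{k_i},\dots,w_{k_1}$ to the base pair produces a value within $(1.2\epsilon)^i\,6\epsilon Y$ of $\xi_0$. The values of aligned pairs are therefore dense in $\mathcal I$.

*A test.* Choose an integer $j$ with $\xi_0\triangleq H-j\in\mathcal I$, and fix a backward orbit of $\xi_0$. By (5) and (6), $j\ge r+N$. Feed $\mathrm{ACK}^{j-r-N+2}\,\mathrm{NAK}^r$ to an aligned pair of value $v$. In the last slot, channel 1 has posterior age $H$, and the oldest waiting channel has age $v+j$. The automaton must stay if $v<\xi_0$ and switch if $v>\xi_0$.

The maps $f_k$ are strictly increasing. Prefixing the test by $w_{k_i},\dots,w_{k_1}$ therefore shows that *aligned pairs with values on opposite sides of any $\xi_i$ have different automaton states.*

*The points $\xi_i$ are distinct.* We have
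$$
g(\xi_0)=\Gamma^{-j}(\varphi\circ\Gamma)^r(1),\qquad g(\xi_i)=\Gamma^{-k_i}\varphi^{-1}(g(\xi_{i-1})).
$$
With the integers $r,j,k_i$ held fixed, these are rational functions of $\epsilon$ over $\mathbb Q(p_{01},p_{10})$. They are regular at $\epsilon=1$, where $\varphi$ is the identity. There they take the pairwise distinct values
$$
\omega_o+(1-\omega_o)\lambda^{\,r-j-k_1-\dots-k_i}.
$$
So they are distinct rational functions, and they take distinct values at a transcendental $\epsilon$.

If the automaton had $\mu$ states, the points $\xi_1,\dots,\xi_\mu$ would cut $\mathcal I$ into $\mu+1$ open intervals. Each contains the value of an aligned pair, and these pairs need $\mu+1$ different states. Hence $\mu^*=\infty$.

*Arbitrary $\epsilon$.* Feed the base pair $\mathrm{ACK}^b$ for even $b\in[2,H/2]$. For two different $b$, the ages of channel 2 differ by at least two, and both are at most $H-r$. A word $\mathrm{ACK}^{b'}\,\mathrm{NAK}^r$ then places $H$ strictly between them, as in the test. So $\mu^*\ge\lfloor H/4\rfloor$, and (5) applies.

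### Case 3

For $\omega_o\le1/3$ we have $R\le3$, and $K$ is bounded in terms of $N$ alone. Take $\omega_o<1/10$ small enough that $6\omega_oK\le1-\omega_o$. Then $2\epsilon K\le p_{10}$.

After an ACK and one NAK, the odds are $\epsilon p_{11}/p_{10}>p_{01}/p_{10}$, so the posterior exceeds $\omega_o$. After a second NAK, the odds are at most $\epsilon^2/p_{10}<p_{01}$, so the channel falls below all the others. The same happens after one NAK at any belief of at most $\omega_o$.

Thus the myopic policy is the counter policy with $m=2$ and $q=1$. Its waiting beliefs never exceed $\omega_o$, so it is optimal by part 3 of Lemma 4. ∎

## Appendix C: Proof of Theorem 2

For the upper bound, use the counter policy with $k$ levels and $q=\min\{1,\gamma\eta^{1/k}/\epsilon\}$. Then $\rho\le\eta^{1/k}$ and $1/q\le1+2\epsilon\eta^{-1/k}$. By Lemma 1, its loss is at most
$$
N\eta\big[k(1+2\epsilon\eta^{-1/k})+2N\big]+2N\epsilon\eta^{1-1/k},
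$$
which has the stated order.

For the lower bound we need the following version of the inequality of [13], [14].

**Lemma 5:** Let $W$ be the absorption time of an absorbing Markov chain with at most $m$ transient states and any initial law. Then
$$
\mathbb E\,\epsilon^W\ge\Big(1+\frac{\mathbb EW}{\epsilon m}\Big)^{-m}.
$$

*Proof:* Let $e(x)$ be the mean absorption time from $x$. Let $0=e_0<e_1<\dots<e_h$ be its distinct values, so $h\le m$. Put $s=\gamma/\epsilon$, and let $\Phi$ interpolate linearly between the values
$$
\Phi(e_j)=\prod_{i=1}^j\big(1+s(e_i-e_{i-1})\big)^{-1}.
$$
The slope of $\Phi$ just left of $e_j$ is $-s\Phi(e_j)$, so $\Phi$ is convex.

From a transient state, $e$ decreases by one in expectation. The expected next value of $\Phi\circ e$ is therefore at least $1+s=1/\epsilon$ times its current value. Hence $\epsilon^{\min\{t,W\}}\Phi(e(X_t))$ is a bounded submartingale, and $\mathbb E\epsilon^W\ge\mathbb E\Phi(e(X_0))$.

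The arithmetic-geometric mean inequality gives $\Phi(e_j)\ge(1+se_j/m)^{-m}$. Jensen's inequality and $s\le1/\epsilon$ finish the proof. ∎

Take an automaton with at most $m$ states per channel and loss $\ell$. The time-averaged law of the joint chain of channels and automaton converges to a stationary law with the same loss. We work under this law.

Let $\mathbf s$ be the configuration in which exactly channels 1 and 2 are good, and let $\pi=\omega_o^2(1-\omega_o)^{N-2}$ be its probability. Since $k(\eta+\epsilon\eta^{1-1/k})\le1$ for small $\eta$, we may assume $\ell\le\pi/3$. After exchanging channels 1 and 2 if necessary, the event
$$
B=\{\mathbf S(0)=\mathbf s,\ \text{and channel 1 returns an ACK in slot }0\}
$$
has probability at least $\pi/6$.

Consider an auxiliary experiment. Start the automaton in slot 1 from its conditional law given $B$, and let channel 2 be the only good channel forever. Let $W_t$ count the visits to channel 1 in slots $1,\dots,t$. Let $\zeta\ge1$ be independent with $\Pr\{\zeta>t\}=(1-N\eta)^t$, and put $W=W_\zeta$.

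Watching the automaton only in states labelled 1, and stopping at $\zeta$, gives an absorbing chain with at most $m$ transient states. So Lemma 5 applies to $W$.

We compare this experiment with two continuations of $B$ in the real system. In that system, a configuration persists for one more slot with probability at least $1-N\eta$.

*Channel 1 turns bad.* For $t\ge1$, consider the event that $B$ occurs, only channel 2 is good in slots $1,\dots,t$, and channel 1 is sensed in slot $t$. When shifted to end in a common slot, these events are disjoint, and each makes that slot lost. Hence
$$
\ell\ge\Pr(B)\,p_{10}(1-N\eta)\,\mathbb EW. \tag{7}
$$

*Channel 1 stays good.* For $t\ge1$, consider the event that $B$ occurs, the configuration remains $\mathbf s$ through slot $t$, and channel 1 returns no ACK in slots $1,\dots,t$. Its probability is at least $\Pr(B)(1-N\eta)^t\,\mathbb E\epsilon^{W_t}$. When shifted to end in a common slot, these events are also disjoint, because $t$ is the time since the last ACK on channel 1. Summing over $t$ gives
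$$
\mathbb E\,\epsilon^W\le\frac{N\eta}{(1-N\eta)\Pr(B)}\le C_1\eta,\qquad C_1=\frac{12N}\pi. \tag{8}
$$

For small $\eta$, (8) gives $\Pr\{W=0\}\le1/2$. With Jensen's inequality it also gives $\epsilon^{\mathbb EW}\le\sqrt\eta$. Therefore
$$
\mathbb EW\ge\tfrac12\max\{1,\ln\eta/\ln\epsilon\}\ge m_0/4.
$$
If $m\ge m_0$, this and (7) prove the lower bound, since $\epsilon\eta^{-1/m_0}\le1$.

If $m<m_0$, Lemma 5 and (8) give
$$
\mathbb EW\ge\epsilon m\big((C_1\eta)^{-1/m}-1\big)\ge\epsilon m\,\eta^{-1/m}/C_1-m .
$$
As $m\le4\,\mathbb EW$, we obtain $m(1+\epsilon\eta^{-1/m})\le(4+5C_1)\,\mathbb EW$, and (7) again proves the lower bound. The claim about $\ell^*$ follows from $\ell^*=\inf_m\ell_m$. ∎

## References

[1] Q. Zhao and B. Krishnamachari, "Structure and optimality of the myopic policy in opportunistic access with noisy observations," arXiv:0802.1379, 2008.

[2] K. Liu, Q. Zhao, and B. Krishnamachari, "Dynamic multichannel access with imperfect channel state detection," *IEEE Trans. Signal Process.*, vol. 58, 2010.

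[3] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access," arXiv:1202.0477, 2012.

[4] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[5] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection," arXiv:1205.5375, 2012.

[7] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[8] E. J. Sondik, "The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs," *Oper. Res.*, vol. 26, 1978.

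[9] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[10] M. O. Rabin, "Probabilistic automata," *Information and Control*, vol. 6, 1963.

[11] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, vol. 16, pp. 185–195, 1970.

[12] M. Geiger, C. Eloy, and M. Wyart, "How memory architecture affects learning in a simple POMDP: The two-hypothesis testing problem," arXiv:2106.08849, 2021.

[13] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[14] C. A. O'Cinneide, "Phase-type distributions and majorization," *Ann. Appl. Probab.*, vol. 1, pp. 219–227, 1991.
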